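# How Many Prices Does Spectrum Sharing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum sharing mechanism of Kakhbod and Teneketzis numbers the feasible power profiles and charges each user a personal price per unit of that number. We ask which numberings guarantee that an equilibrium exists. We allow arbitrary labels with $d$ integer coordinates, hence $d$ prices per user, and consider pure strategies and $N\ge3$ users with quasi-linear utilities. (1) For Shannon-rate utilities, a Nash equilibrium for all channel gains requires $d\ge 2^N-2$. This is exact for one band with on/off power. (2) Suppose the users' gains from unilateral deviation may add up to $\varepsilon$ times the optimal welfare. For fixed bands and power levels, large $N$, and $2^{-N}\le\varepsilon\le N/200$, the least $d$ that serves all Shannon-rate utilities satisfies
$$\log d=\Theta\Big(\log N+\sqrt{N\log(1+1/\varepsilon)}\Big).$$
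(3) In the same range, for nonnegative values that vanish when the user is silent and are otherwise only required to be nonincreasing in the other users' powers, the answer is $\log d=\Theta(\log N+N/(1+\varepsilon))$.

## I. Introduction

### A. Motivation and Challenges

In an interference network, a power profile affects every user and can be priced as a public good. Kakhbod and Teneketzis [1] do this by numbering the feasible profiles $1,\dots,G_N$ and treating the number as the quantity of the good. Their theorems relate the Nash equilibria (NE) of the resulting game to Lindahl equilibria. They do not assert that either exists. The numbering is only assumed to be common knowledge ([1], (A9)).

However, equilibrium taxes are linear in the number assigned to a profile, so the numbering determines which compensations the users can pay one another. This raises a design question. *Can the profiles be labeled, before the channel is known, so that an equilibrium always exists? If one integer per profile is not enough, how many are needed?*

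There are two difficulties. A lower bound must cover every labeling, including those unrelated to transmit power, and must do so although a user's rate function has only linearly many parameters. An upper bound must use one labeling for all channel gains, however large or unequal.

For Shannon-rate utilities we find the exact answer for one band with on/off power. For any fixed bands and power levels we determine, up to constant factors in the exponent, how the answer falls as the equilibrium condition is relaxed. At a fixed positive tolerance, $2^{\Theta(\sqrt N)}$ prices are necessary and sufficient, whereas general interference-averse utilities need $2^{\Theta(N)}$. A comparison with earlier work appears in Section VI.

### B. Organization of the paper

Section II gives the model and the objective. Section III extends the game form of [1] to vector labels, and Section IV explains what the labels control. Section V contains the results and their proofs. Section VI discusses related work, and Section VII concludes.

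## II. The Model and Objective

### A. The Model

The users form the set $\mathbf N=\{1,\dots,N\}$, $N\ge3$, and share $f$ bands. User $i$ puts power $x_i^b\in\mathbf Q=\{0,Q_1,\dots,Q_l\}$ on band $b$, subject to $\sum_b x_i^b\le\bar W$, where $0<Q_1<\dots<Q_l\le \bar W$. The set of feasible profiles is $\Pi$. A user is *silent* if all his powers are zero, and *active* otherwise. The profile in which everyone is silent is $0$. We make the following assumptions.

**(A1)** User $i$'s utility for profile $x$ and tax $t_i\in\mathbb R$ is $v_i(x)-t_i$.

**(A2)** The environment $v=(v_1,\dots,v_N)$ belongs to one of two classes. The *rate class* $\mathcal R$ consists of the environments
$$v_i(x)=w_i\sum_{b=1}^f\ln\left(1+\frac{h_{ii}^b x_i^b}{1+\sum_{j\ne i}h_{ji}^b x_j^b}\right),\qquad w_i>0,\quad h_{ji}^b\ge0. \tag{1}$$
In the *monotone class* $\mathcal V\supset\mathcal R$, each $v_i$ is nonnegative, vanishes when $i$ is silent, and is nonincreasing in the other users' powers.

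**(A3)** The designer chooses an injective *labeling* $\phi:\Pi\to\mathbb Z^d$. He knows $\Pi$ and the class, but not $v$.

**(A4)** Users send pure messages.

We comment briefly on these assumptions. Assumption (A1) together with (1) is the signal-to-interference example of [1], with Shannon's formula and with the noise normalized to one. Assumption (A3) places no restriction on the form of $\phi$ or on the cost of computing it. Assumption (A4) is the setting of [1].

Constants in $O$, $\Omega$ and $\Theta$ may depend on $f$ and $l$. They do not depend on $N$, the tolerance, the weights or the gains.

### B. Objective

Let $S(x)=\sum_i v_i(x)$ and $S^*=S^*(v)=\max_{x\in\Pi} S(x)$. Let $u_i(\mathbf m)$ be user $i$'s utility at the message profile $\mathbf m$ in the game of Section III. The *total regret* at $\mathbf m$ is
$$\operatorname{Reg}(\mathbf m)=\sum_i\Big[\sup_{\mathbf m_i'}u_i(\mathbf m_i',\mathbf m_{-i})-u_i(\mathbf m)\Big].$$
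We call $\mathbf m$ an *$\varepsilon$-equilibrium* if $\operatorname{Reg}(\mathbf m)\le\varepsilon S^*$. A $0$-equilibrium is a NE. Total regret is the least subsidy which, paid on condition that the users do not deviate, keeps all of them at $\mathbf m$. Values $\varepsilon>1$ are therefore meaningful too.

Let $d_{\mathcal R}(N,\varepsilon)$ be the least $d$ for which some labeling gives an $\varepsilon$-equilibrium in every environment of $\mathcal R$. Define $d_{\mathcal V}(N,\varepsilon)$ in the same way. Our objective is to determine these two quantities.

## III. A Mechanism with Vector Labels

**Message space.** User $i$ sends $\mathbf m_i=(n_i,\pi_i)\in\mathbb Z^d\times\mathbb R_+^d$. User indices are read modulo $N$.

**Outcome function.** Round each coordinate of $\frac1N\sum_i n_i$ to a nearest integer, with a fixed rule for ties. If the result is $\phi(x)$ for some $x\in\Pi$, then $x(\mathbf m)=x$ and
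$$t_i(\mathbf m)=L_i\cdot\phi(x)+\xi_i-\xi_{i+1}, \tag{2}$$
where
$$L_i=\frac{\pi_{i+1}-\pi_{i+2}}N,\qquad \xi_i=\sum_{k=1}^d\pi_i^k\,(n_i^k-n_{i+1}^k)^2 .$$
Otherwise $x(\mathbf m)=0$ and all taxes are zero.

When $d=1$ and $\phi(\Pi)=\{1,\dots,G_N\}$, this is the game form of [1].

## IV. Interpretation of the Mechanism

The taxes (2) always sum to zero. Since $N\ge3$, user $i$ influences neither his price vector $L_i$ nor his rebate $\xi_{i+1}$. He can cancel the penalty $\xi_i$ by announcing $\pi_i=0$, and he can select any profile through $n_i$.

The labeling matters through the space
$$E=\{\,c+L\cdot\phi:\ c\in\mathbb R,\ L\in\mathbb R^d\,\}$$
of functions on $\Pi$, which has dimension at most $d+1$. The inequality $c+L\cdot\phi\ge v_i$ says that, at prices $L$, no profile gives user $i$ a net utility above $c$. Accordingly, we define
$$D(v)=\min\Big\{C:\ \text{there are } g_1,\dots,g_N\in E\text{ with } g_i\ge v_i\text{ and }\sum_i g_i\le C\text{ on }\Pi\Big\}. \tag{3}$$
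This linear program is feasible and bounded below by $S^*$, so the minimum is attained. The function $D$ is positively homogeneous. It is also continuous, because $E$ contains the constants and hence $|D(v)-D(v')|\le\sum_i\|v_i-v_i'\|_\infty$.

We call $\phi$ *$\varepsilon$-adequate* for a class if $D(v)\le(1+\varepsilon)S^*(v)$ throughout the class.

## V. Properties of the Mechanism

We proceed as follows. First we show that adequacy characterizes the dimensions we seek (Lemma 1). Then we extract the consequences of adequacy from two families of channels (Lemma 2) and turn them into lower bounds on $d$ (Lemmas 3–5). Afterward we construct labelings for the rate class (Lemmas 6 and 7). Finally we treat exact equilibria (Theorem 8), approximate equilibria for rates (Theorem 9), and the monotone class (Theorem 10).

**Lemma 1.** *Let $v\in\mathcal V$. Every message profile satisfies*
$$\operatorname{Reg}(\mathbf m)\ge D(v)-S(x(\mathbf m)).$$
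*If $\phi(0)=0$, some message profile has regret $D(v)-S^*$.*

*Proof.* Let $\beta_i$ be the supremum of user $i$'s utility against $\mathbf m_{-i}$. The message $\big(N\phi(x)-\sum_{j\ne i}n_j,\ 0\big)$ gives him $v_i(x)-L_i\cdot\phi(x)+\xi_{i+1}$, and $\xi_{i+1}\ge0$. Hence $g_i=\beta_i+L_i\cdot\phi\ge v_i$. These functions sum to $\sum_i\beta_i$, so $\sum_i\beta_i\ge D(v)$. Budget balance gives $\sum_i u_i(\mathbf m)=S(x(\mathbf m))$, which proves the first assertion.

For the second, take optimal $g_i$ in (3) and raise $g_N$ so that $\sum_i g_i$ is identically $D(v)$. We can then write $g_i=c_i+L_i\cdot\phi$ with $\sum_iL_i=0$ and $\sum_ic_i=D(v)$. Here $c_i=g_i(0)\ge0$.

The equations $\pi_{i+1}-\pi_{i+2}=NL_i$ are solvable because the $L_i$ sum to zero. Adding a common vector makes every $\pi_i$ nonnegative. Let all users propose the label of the same welfare-maximizing profile. A deviation gives user $i$ either $0$ or at most $v_i(x)-L_i\cdot\phi(x)$ for some $x$, and both are at most $c_i$. The regret is therefore at most $D(v)-S^*$. Equality follows from the first assertion. ∎

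Translating $\phi$ does not change $E$. Consequently, **$d_{\mathcal R}(N,\varepsilon)$ and $d_{\mathcal V}(N,\varepsilon)$ are the least dimensions of $\varepsilon$-adequate labelings** for the two classes. Lemma 1 also shows that every $\varepsilon$-equilibrium has welfare at least $(1-\varepsilon)S^*$.

From now on we identify a set $A\subseteq\mathbf N$ with the profile in which the users of $A$ put power $Q_l$ on band 1 and all other powers are zero.

**Lemma 2.** *Suppose $\phi$ is $\varepsilon$-adequate for the rate environments with unit weights.*

*(a) For every $B\subseteq\mathbf N$ there are nonnegative $g_1^B,\dots,g_N^B\in E$ such that $\sum_i g_i^B\le2(1+\varepsilon)$, and $g_i^B(A)\ge1$ whenever $A\cap B=\{i\}$.*

*(b) For every $i$ and every $B\subseteq\mathbf N\setminus\{i\}$ there is $g\in E$ such that, for all nonempty $A$,*
$$0\le g(A)-1\{i\in A,\ A\cap B=\emptyset\}\le\varepsilon .$$

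*Proof.* (a) Set $h_{ji}^1=(e-1)/Q_l$ for $i,j\in B$, and set all other gains to zero. Then $v_i(A)=1$ when $A\cap B=\{i\}$. By (3), it suffices to show $S^*\le2$.

We may assume $B\neq\emptyset$. At any profile, choose a user of $B$ with the largest power on band 1. His rate is at most $1$. Let $p$ be the total band-1 power of the remaining users of $B$. If $p=0$, their rates vanish. Otherwise each of them faces interferers of total power at least $p$, so user $i$ among them has rate at most $x_i^1/p$. These rates sum to at most $1$.

(b) Order the users with $B$ first, then $i$, then the rest. Set $h_{jk}^1=H$ if $j=k$ or $j$ precedes $k$, and set all other gains to zero. As $H\to\infty$, the function $v_k/\ln H$ converges on $\Pi$ to
$$v_k^\infty(x)=1\{k\text{ is the first user with positive power on band }1\}.$$
Homogeneity and continuity give $D(v^\infty)\le(1+\varepsilon)S^*(v^\infty)=1+\varepsilon$. Take optimal $g_k$ in (3) for $v^\infty$. At every nonempty $A$ we have $\sum_k v_k^\infty(A)=1$. Thus the nonnegative numbers $g_k(A)-v_k^\infty(A)$ sum to at most $\varepsilon$, and $g=g_i$ has the required property. ∎

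We will twice use the standard bound on the cells of a hyperplane arrangement: the points of $\mathbb R^d$ have at most $\sum_{j\le d}\binom nj$ different patterns of membership in $n$ given closed half-spaces.

**Lemma 3.** *If $N\ge200$, $\varepsilon\le N/200$, and $\phi$ is $\varepsilon$-adequate for $\mathcal R$, then $d>N/25$.*

*Proof.* Choose $(A,B)$ uniformly among the $3^N$ pairs of disjoint subsets of $\mathbf N$. With the functions of Lemma 2(a), put
$$Z=\{i\notin B:\ g_i^{B\cup\{i\}}(A)\ge1\}.$$
Then $A\subseteq Z$. Adding $i$ to $B$ is a bijection from the pairs with $i\notin A\cup B$ to the pairs with $i\in B$. Therefore
$$\mathbb E|Z\setminus A|=\mathbb E\,\big|\{i\in B:g_i^B(A)\ge1\}\big|\le2(1+\varepsilon)\le N/50.$$
Hence at least $3^N/2$ pairs have $|Z\setminus A|\le N/25$.

Each pair is determined by $B$, $Z$ and $Z\setminus A$. For fixed $B$, the set $Z$ is the membership pattern of $\phi(A)$ in at most $N$ half-spaces of $\mathbb R^d$. The binary entropy of $1/25$ is below $1/4$, so $\sum_{j\le N/25}\binom Nj\le2^{N/4}$. If $d\le N/25$, it follows that
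$$3^N/2\le2^N\cdot2^{N/4}\cdot2^{N/4},$$
which is false for $N\ge200$. ∎

The next lemma is a product-measure version of an argument of Razborov [9].

**Lemma 4.** *Let $M(A,B)\in[0,1]$ be a matrix of rank at most $R$, indexed by the subsets of $\{1,\dots,n\}$. For $\theta\in[0,1/8]$, put each index independently in both sets, only in $A$, only in $B$, or in neither, with probabilities $\theta,\ \frac14-\theta,\ \frac14-\theta,\ \frac12+\theta$. Let $F(\theta)=\mathbb E\,M(A,B)$. For each integer $k\ge1$ there is a polynomial $F_k$ of degree at most $k$ such that, on $[0,1/8]$,*
$$|F-F_k|\le\sqrt R\,3^{-k-1},\qquad |F'-F_k'|\le6\sqrt R\,(k+1)3^{-k}.$$

*Proof.* Let $\mu$ be the Bernoulli$(1/4)$ law, let $\chi(a)=(4a-1)/\sqrt3$, and let $\rho=(16\theta-1)/3\in[-\frac13,\frac13]$. The two membership bits of an index have joint law $\mu(a)\mu(a')\big(1+\rho\chi(a)\chi(a')\big)$. The products $\chi_T=\prod_{j\in T}\chi(a_j)$ form an orthonormal basis of $L^2(\mu^n)$.

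Regard $M$ as the kernel of an operator on this space. Expanding the product law gives
$$F(\theta)=\sum_T\rho^{|T|}\langle\chi_T,M\chi_T\rangle .$$
The operator has rank at most $R$ and Hilbert–Schmidt norm at most $1$. Its trace norm, and hence $\sum_T|\langle\chi_T,M\chi_T\rangle|$, is at most $\sqrt R$. Let $F_k$ consist of the terms with $|T|\le k$. Both estimates follow, since $|\rho|\le\frac13$, $d\rho/d\theta<6$, and $j3^{1-j}$ decreases for $j\ge1$. ∎

**Lemma 5.** *Let $\phi$ be $\varepsilon$-adequate for $\mathcal R$.*

*(a) We have*
$$1+\varepsilon\ge \frac{N}{76\,\lceil\log_2(N(d+1))\rceil^2}.$$

*(b) There is an absolute constant $\varepsilon_0\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$ and all sufficiently large $N$,*
$$\ln(d+1)=\Omega\big(\min\{N,\sqrt{N\ln(1/\varepsilon)}\}\big).$$

*Proof.* (a) Put $C=2(1+\varepsilon)$ and
$$M(A,B)=\frac1C\sum_{i\in A\cap B}g_i^B(A).$$
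The entries lie in $[0,1]$. Each column is a sum of functions $1\{i\in A\}\,g(A)$ with $g\in E$, so the rank is at most $R=N(d+1)$. The entry is zero when $A\cap B=\emptyset$, and at least $1/C$ when $|A\cap B|=1$. Thus $F(0)=0$ and $F(\theta)\ge N\theta(1-\theta)^{N-1}/C$, which gives $F'(0)\ge N/C$.

Apply Lemma 4 with $k=\lceil\log_2R\rceil$. Since $\sqrt R\,(k+1)\le2^{3k/2}\le3^k$, we have $|F_k|\le2$ and $|F'-F_k'|\le6$. Markov's inequality for polynomials, on an interval of length $1/8$, gives $|F_k'|\le16k^2\max|F_k|\le32k^2$. Hence $N/C\le38k^2$.

(b) Assume $\varepsilon\le1$ and let $n=N-1$. For $A,B\subseteq\{1,\dots,n\}$, let $M(A,B)=g(A\cup\{N\})/2$, where $g$ comes from Lemma 2(b) for $i=N$ and this $B$. The rank is at most $d+1$, and $|2F(\theta)-(1-\theta)^n|\le\varepsilon$. By Lemma 4, the polynomial $2F_k$ approximates $(1-\theta)^n$ on $[0,1/8]$ within
$$\delta=\varepsilon+\sqrt{d+1}\;3^{-k}.$$

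Substitute $\theta=(1-\cos\alpha)/16$. Then $(1-\theta)^n$ becomes the characteristic function $G(\alpha)$ of a sum $Y_n$ of $n$ independent steps. Each step equals $1$ or $-1$ with probability $1/32$ each, and $0$ otherwise.

The de la Vallée Poussin operator $V$ multiplies the $j$th Fourier coefficient by $\min\{1,(2-|j|/k)_+\}$ and has norm at most $3$ in the supremum norm. It fixes trigonometric polynomials of degree at most $k$. Since the Fourier coefficients of $G$ are the probabilities $\Pr(Y_n=j)$,
$$\Pr(Y_n\ge2k)\le G(0)-VG(0)\le4\delta. \tag{4}$$

Let $\gamma=\inf_{s\ge1}\Pr(Y_s\ge\sqrt s)$. Every term is positive, and the terms have a positive limit by the central limit theorem, so $\gamma>0$. For $1\le r\le n$, split the steps into $r$ groups of at least $n/(2r)$ steps each. This gives
$$\Pr\big(Y_n\ge\sqrt{nr/2}\big)\ge\gamma^r. \tag{5}$$

Put $\lambda=\ln(8/\gamma)$, $\varepsilon_0=e^{-\lambda}$, and
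$$r=\left\lfloor\min\left\{\frac n{36\lambda^2},\frac{\ln(1/\varepsilon)}\lambda\right\}\right\rfloor,\qquad k=\big\lfloor\sqrt{nr/8}\big\rfloor,$$
with $\ln(1/0)=\infty$. For $\varepsilon\le\varepsilon_0$ and large $n$ we have $r\ge1$ and $k\ge\sqrt{nr}/3$. Also $\varepsilon\le e^{-\lambda r}\le\gamma^r/8$. Now (4) and (5) imply $\sqrt{d+1}\,3^{-k}\ge\gamma^r/8\ge e^{-\lambda r}$. Since $\lambda r\le\sqrt{nr}/6$,
$$\tfrac12\ln(d+1)\ge k-\lambda r\ge\sqrt{nr}/6,$$
which proves (b). ∎

We now turn to the construction of labelings. We need a sparse polynomial that majorizes the event that no interferer is present. Its error must decay with the number of interferers, because the errors of all users will be added. Put
$$\kappa(y)=\frac1{(y+1)(y+2)}=\int_0^1s(1-s)^y\,ds,$$
and write $|z|$ for the number of ones in $z$.

**Lemma 6.** *For integers $1\le r\le n$ there is a polynomial $P$ of degree at most $11\sqrt{nr}$, with $2^{O(\sqrt{nr})}$ monomials, such that*
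$$0\le P(z)-1\{z=0\}\le4^{-r}\Big(\kappa(|z|)+\frac1n\Big)\qquad\text{for all }z\in\{0,1\}^n. \tag{6}$$

*Proof.* Let $T_k$ be the $k$th Chebyshev polynomial. For $y=n\sin^2\alpha$, put
$$\Phi_k(y)=\frac{n\,\big(1-T_k(1-2y/n)\big)}{2k^2y}=\Big(\frac{\sin k\alpha}{k\sin\alpha}\Big)^2 .$$
This polynomial has degree $k-1$. It satisfies $\Phi_k(0)=1$, and $0\le\Phi_k(y)\le\min\{1,n/(k^2y)\}$ on $(0,n]$.

Let $k_0=\lceil2\sqrt{n/r}\rceil$. For $1\le j\le r$, let $k_j=\lceil\pi\sqrt{n/j}\rceil$ and $a_j=(n/j)\sin^2(\pi/k_j)\le1$. Define
$$q(y)=\Phi_{k_0}(y)^{2r}\prod_{j=1}^r\Phi_{k_j}(a_jy).$$
Its degree $k$ is at most $(4+2\pi)\sqrt{nr}\le11\sqrt{nr}$. We have $q(0)=1$ and $0\le q\le1$ on $[0,n]$. The $j$th factor of the product vanishes at $y=j$. For an integer $y$ with $r<y\le n$, we use $3r^2\le4^r$ and $y\ge2$ to get
$$q(y)\le\Big(\frac r{4y}\Big)^{2r}\le\frac{r^2}{16^ry^2}\le\frac{4^{-r}}{3y^2}\le4^{-r}\kappa(y).$$

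It remains to make $q(|z|)$ sparse. Write $q(ns)=\sum_{j\le k}c_js^j$. The coefficients of $q(ns)$ in the basis $T_j(2s-1)$ have modulus at most $2$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_j(2s-1)$ sum to at most $7^j$. Hence $\sum_j|c_j|\le\Lambda:=3\cdot7^k$.

Choose $J_1,\dots,J_k$ independently and uniformly in $\{1,\dots,n\}$. At each $z\in\{0,1\}^n$, the random polynomial $\sum_jc_jz_{J_1}\cdots z_{J_j}$ has mean $q(|z|)$ and modulus at most $\Lambda$. Put $\eta=4^{-r}/(2n)$ and average $\nu=\lceil2(n+1)\Lambda^2/\eta^2\rceil$ independent copies.

By Hoeffding's inequality, the probability that the average differs from $q(|z|)$ by more than $\eta$ at some $z$ is at most $2^n\cdot2e^{-(n+1)}<1$. Fix an average for which this does not happen, and add $\eta$ to it. The result satisfies $q(|z|)\le P(z)\le q(|z|)+2\eta$, and hence (6). It has at most $\nu k+1=2^{O(\sqrt{nr})}$ monomials, since $r$ and $\log n$ are $O(\sqrt{nr})$. ∎

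The following lemma is the main step of the construction. It bounds the users' combined approximation error by the welfare of a randomly thinned power profile.

**Lemma 7.** *Consider a system of $n$ users, and let $1\le r\le n$ be an integer. There is a family of $2^{O(\sqrt{nr})}$ functions from its feasible profiles to $\{0,1\}$ with the following property. For every rate environment, the span of the family contains functions $g_i\ge v_i$ such that*
$$\sum_ig_i\le(1+2\cdot4^{-r})S^* .$$

*Proof.* Fix a user $i$, a band $b$ and $\sigma>0$. For $j\ne i$, let $\tau_j$ be independent exponential variables of rate $\sigma h_{ji}^b$, with $\tau_j=\infty$ when the rate is zero. Let $\tau_i=\infty$. Define the random vector $z(x)$ by $z_j(x)=1\{x_j^b>\tau_j\}$. Then
$$\Pr(z(x)=0)=\exp\Big(-\sigma\sum_{j\ne i}h_{ji}^bx_j^b\Big).$$

For $\psi:\{0,1\}^n\to\mathbb R$, define
$$\mathcal T_i[\psi](x)=w_i\sum_b\int_0^\infty e^{-\sigma}\big(1-e^{-\sigma h_{ii}^bx_i^b}\big)\,\mathbb E\,\psi(z(x))\,\frac{d\sigma}\sigma ,$$
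where the expectation uses the thresholds belonging to $(i,b,\sigma)$. The integrals converge absolutely, and $\mathcal T_i$ is linear and order preserving. Frullani's identity $\int_0^\infty(e^{-a\sigma}-e^{-a'\sigma})\,d\sigma/\sigma=\ln(a'/a)$ gives
$$\mathcal T_i[1\{z=0\}]=v_i,\qquad \mathcal T_i[1]\le S^*. \tag{7}$$
The inequality holds because $\mathcal T_i[1](x)$ is user $i$'s value after everyone else is silenced.

Let $x^{(s)}$ be obtained from $x$ by keeping each user's powers with probability $s$ and silencing him otherwise, independently across users. This profile is feasible. For given thresholds, the integrand representing $v_i(x^{(s)})$ survives only when $i$ is kept and every $j$ with $z_j(x)=1$ is silenced. Since $z_i(x)=0$,
$$\mathbb E\,v_i(x^{(s)})=\mathcal T_i\big[s(1-s)^{|z|}\big](x).$$
Summing over $i$ and integrating over $s\in[0,1]$ yields
$$\sum_i\mathcal T_i[\kappa(|z|)](x)=\int_0^1\mathbb E\,S(x^{(s)})\,ds\le S^*. \tag{8}$$

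Take $g_i=\mathcal T_i[P]$, with $P$ from Lemma 6. By (6)–(8), we have $g_i\ge v_i$ and $\sum_ig_i\le S^*+4^{-r}(S^*+S^*)$.

Finally, $\mathcal T_i$ maps a monomial in the variables $z_j$, $j\in J$, to a sum over $b$ of functions of $(x_j^b)_{j\in J\cup\{i\}}$. This sum lies in the span of the at most $f(l+1)^{|J|+1}$ indicators of the possible values of those tuples. Collect these indicators over all users and all monomials of $P$. The family has $2^{O(\sqrt{nr})}$ members and does not depend on the gains or the weights. ∎

We can now prove the main results. The first concerns exact equilibria.

**Theorem 8.** *For every $N\ge3$ and every labeling with $d<2^N-2$, there is a nonempty open set of strictly positive gains for which the game with unit-weight rate utilities has no NE. For one band with on/off power, that is, for $f=l=1$,*
$$d_{\mathcal R}(N,0)=2^N-2 .$$

*Proof.* Suppose $D(v)=S^*(v)$ for all unit-weight rate environments. Write $a_j=1\{j\in A\}$. By Lemma 2(b), the restriction of $E$ to the nonempty sets contains $a_i\prod_{j\in B}(1-a_j)$ whenever $i\notin B$. For fixed $i$, the products over $B$ span all functions of the coordinates other than $i$. The restriction therefore contains the indicator of every nonempty set, and $d+1\ge2^N-1$.

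If $d<2^N-2$, it follows that $D(v)>S^*(v)$ for some nonnegative gains. By continuity, this inequality holds on a nonempty open set of strictly positive gains. Lemma 1 excludes a NE there.

Now let $f=l=1$ and $d=2^N-2$. Label the $d+1$ nonzero profiles by the $d$ unit vectors and $(-1,\dots,-1)$, and let $\phi(0)=0$. A function in $E$ can take arbitrary values at the nonzero profiles, and its value at $0$ is their average. Choose $g_i=v_i+(S^*-S)/N$ at the nonzero profiles. Then $g_i(0)\ge0=v_i(0)$, and $\sum_ig_i=S^*$ everywhere. This labeling is $0$-adequate. ∎

In particular, no numbering guarantees a NE for the game form of [1], even with three users. For $N\ge200$, Lemmas 1 and 3 give more. Under every numbering there is a rate environment in which, at every message profile, some user can gain more than $S^*/200$ by deviating.

**Theorem 9.** *Fix $f$, $\mathbf Q$ and $\bar W$. For all sufficiently large $N$, uniformly in $0\le\varepsilon\le N/200$,*
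$$\log d_{\mathcal R}(N,\varepsilon)=\Theta\Big(\log N+\min\big\{N,\sqrt{N\ln(1+1/\varepsilon)}\big\}\Big),$$
*where the minimum equals $N$ when $\varepsilon=0$.*

*Proof.* We begin with the lower bound. Lemma 3 gives $\log d=\Omega(\log N)$, and hence $\log(N(d+1))=O(\log d)$. For $\varepsilon\le\varepsilon_0$, the claim follows from Lemma 5(b). For $\varepsilon>\varepsilon_0$, Lemma 5(a) gives $\log d=\Omega\big(\sqrt{N/(1+\varepsilon)}\big)$. This suffices because
$$\ln(1+1/\varepsilon)\le\frac1\varepsilon\le\frac{1+1/\varepsilon_0}{1+\varepsilon}.$$

For the upper bound, note that any family of $\{0,1\}$-valued functions becomes a labeling when we append one coordinate that enumerates $\Pi$. There are three cases.

If $\varepsilon<2^{-N}$, use the indicators of all profiles and take $g_i=v_i$. There are at most $(l+1)^{fN}$ indicators.

If $2^{-N}\le\varepsilon\le1/2$, apply Lemma 7 with $n=N$ and $r=\lceil\log_2(1/\varepsilon)\rceil$. Then $2\cdot4^{-r}\le2^{-r}\le\varepsilon$.

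If $\varepsilon>1/2$, divide the users into $K=\lfloor2(1+\varepsilon)/3\rfloor$ nonempty groups of size at most $\lceil N/K\rceil$. Silencing everyone outside a group leaves a rate environment for that group, with optimal welfare at most $S^*$. It does not lower the value of any member. Apply Lemma 7 to each group with $r=1$, and regard the resulting functions as functions on $\Pi$. They majorize the $v_i$ and sum to at most $\frac32KS^*\le(1+\varepsilon)S^*$. Thus
$$d_{\mathcal R}(N,\varepsilon)\le1+N\,2^{O(\sqrt{N/(1+\varepsilon)})}. \tag{9}$$
Since $1/(1+\varepsilon)\le\ln(1+1/\varepsilon)$, the proof is complete. ∎

Finally, we show that monotonicity alone does not yield the square root.

**Theorem 10.** *Fix $f$, $\mathbf Q$ and $\bar W$. For all sufficiently large $N$, uniformly in $0\le\varepsilon\le N/200$,*
$$\log d_{\mathcal V}(N,\varepsilon)=\Theta\Big(\log N+\frac N{1+\varepsilon}\Big).$$

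*Proof.* For the upper bound, form $K=\lfloor1+\varepsilon\rfloor$ groups of size at most $\lceil N/K\rceil$. Let $g_i(x)$ be user $i$'s value after everyone outside his group is silenced. Then $g_i\ge v_i$ and $\sum_ig_i\le KS^*$. Using the indicators of each group's power profiles gives
$$d_{\mathcal V}(N,\varepsilon)\le1+K(l+1)^{f\lceil N/K\rceil}. \tag{10}$$

For the lower bound, fix a labeling that is $\varepsilon$-adequate for $\mathcal V$. Put $\nu=N(d+2)$ and $k=\lceil\log_2(4N\nu)\rceil$. For each user $i$, draw $\nu$ sets uniformly among the subsets of $\mathbf N$ containing $i$, all draws being independent. We claim that both of the following hold with positive probability.

1. For every $i$, each $g\in E$ that is at least $1$ on all of $i$'s samples is at least $1$ on more than half of the sets containing $i$.
2. No set $T$ of $k$ users is contained, for every $i\in T$, in some sample of $i$.

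For fixed $i$, the half-space bound in the parameters $(c,L)\in\mathbb R^{d+1}$ shows that there are at most $(2^{N-1}+1)^{d+1}\le2^{N(d+1)}$ families $\{A\ni i:g(A)\ge1\}$. A family of density at most one half contains all of $i$'s samples with probability at most $2^{-\nu}$. So property 1 fails with probability at most $N2^{-N}<1/2$. Property 2 fails with probability at most $N^k(\nu2^{1-k})^k\le2^{-k}\le1/2$. This proves the claim.

Fix such samples. Let $v_i(x)=1$ if $i$ is active and the set of active users is contained in one of $i$'s samples, and let $v_i(x)=0$ otherwise. Then $v\in\mathcal V$, and property 2 gives $S^*<k$.

Every $g_i\in E$ with $g_i\ge v_i$ is nonnegative. By property 1, its average over all subsets of $\mathbf N$ is at least $1/4$. Hence $D(v)\ge N/4$, and
$$1+\varepsilon\ge\frac N{4\lceil\log_2(4N^2(d+2))\rceil}. \tag{11}$$
Since $\mathcal R\subset\mathcal V$, Lemma 3 gives $d>N/25$. Together with (11), this proves the lower bound. ∎

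Lemma 5(a) and (9)–(11) also settle what polynomially many prices can achieve. With at most $N^a$ prices per user, for fixed $a>1$, the best tolerance $\varepsilon$ that can be guaranteed is $\Theta(N/\log^2N)$ for $\mathcal R$ and $\Theta(N/\log N)$ for $\mathcal V$. Here the constants also depend on $a$. For comparison, zero prices already guarantee $\varepsilon=N-1$.

## VI. Related Work

Theorem 8 is consistent with [1], which describes equilibria when they exist. It shows that, for every numbering, the set of equilibria is empty on an open set of channels. The tax (2) is the coordinatewise version of the tax in [1], which descends from the mechanisms of Hurwicz [2] and Walker [3]. That externalities can defeat linear prices goes back to Starrett [4]. Our results measure how far the commodity space must be enlarged to overcome this in an interference network.

Nisan and Segal [5] proved that efficient communication must reveal supporting prices, and obtained exponential lower bounds for combinatorial auctions. Their valuation classes have exponentially many degrees of freedom, as does the class in Theorem 10. A rate environment, in contrast, is specified by $fN^2+N$ real numbers. The superpolynomial bounds of Theorems 8 and 9 therefore cannot come from the dimension of the users' information. They are a cost of pricing linearly in labels fixed in advance.

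Roughgarden and Talgam-Cohen [6] derive nonexistence of pricing equilibria from complexity assumptions. Duguet, Harks, Schmidt and Schwarz [7] study total regret under item prices and bound it through integrality gaps and computational hardness. Lemma 1 is an instance of the classical identity between regret and a duality gap, which is discussed in [7]. Prices that are linear in a feature map appear in auction design, for example in [8]. Our lower bounds hold for every feature map, need no complexity assumption, and are matched up to constant factors in the exponent. We know of no earlier determination of this tradeoff for interference networks.

Several tools are borrowed. Lemma 4 follows Razborov [9], and the use of Markov's inequality follows Nisan and Szegedy [10]. The rank estimate inside Lemma 5(b) is the known small-error bound for set disjointness, obtainable from [11] and [12]. We included a short proof for completeness. The polynomial $q$ adapts small-error approximations of the OR function [12], [13], and sparsification by sampling is standard [14]. The integral representation of the rate is used in fading analysis [15], and the thinning in (8) is in the spirit of Clarkson and Shor [16].

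The new steps are the reductions from equilibrium to counting and rank problems (Lemmas 2, 3 and 5), and the labeling of Lemma 7. For the latter, a uniform error bound would lose a factor of $N$ when summed over the users. The decay in (6), combined with (8), avoids this loss and removes the resulting logarithmic factor from the exponent.

## VII. Conclusion

The labeling of the power profiles decides whether the mechanism has an equilibrium. For one on/off band with quasi-linear Shannon-rate utilities, guaranteeing a pure NE takes exactly $2^N-2$ prices per user. For fixed bands, power levels and positive tolerance, $2^{\Theta(\sqrt N)}$ prices are necessary and sufficient.

These are worst-case statements about existence, and they give no procedure for reaching an equilibrium. We have not determined the constants in the exponents, or the exact value of $d_{\mathcal R}(N,0)$ with several bands or power levels. It also remains open how many prices are needed when equilibrium is required only with high probability under a fading model.

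## References

[1] A. Kakhbod and D. Teneketzis, "Power allocation and spectrum sharing in multi-user, multi-channel systems with strategic users," arXiv:1006.0195, 2010.

[2] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Review of Economic Studies*, vol. 46, 1979.

[3] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, 1981.

[4] D. Starrett, "Fundamental nonconvexities in the theory of externalities," *Journal of Economic Theory*, vol. 4, 1972.

[5] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, vol. 129, 2006.

[6] T. Roughgarden and I. Talgam-Cohen, "Why prices need algorithms," *Proc. ACM EC*, 2015.

[7] A. Duguet, T. Harks, M. Schmidt and J. Schwarz, "Minimal regret Walrasian equilibria for combinatorial markets," arXiv:2511.09021.

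[8] J. Abernethy, S. Lahaie and M. Telgarsky, "Rate of price discovery in iterative combinatorial auctions," arXiv:1511.06017.

[9] A. Razborov, "Quantum communication complexity of symmetric predicates," *Izvestiya: Mathematics*, vol. 67, 2003.

[10] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[11] A. Sherstov, "The pattern matrix method," *SIAM Journal on Computing*, vol. 40, 2011.

[12] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *Proc. IEEE FOCS*, 1999.

[13] A. Sherstov, "Algorithmic polynomials," *Proc. ACM STOC*, 2018.

[14] J. Bruck and R. Smolensky, "Polynomial threshold functions, $AC^0$ functions, and spectral norms," *SIAM Journal on Computing*, vol. 21, 1992.

[15] K. Hamdi, "A useful lemma for capacity analysis of fading interference channels," *IEEE Transactions on Communications*, vol. 58, 2010.

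[16] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, vol. 4, 1989.
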